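# Dyson Brownian Motion out of Equilibrium: Waiting Times for Rare Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how long a real, complex or quaternionic Dyson Brownian motion takes to move its whole spectrum above a wall $\zeta$. We assume a bounded initial matrix, and a bounded wall that the typical spectrum violates macroscopically at all times. We prove that at large $N$ the first passage occurs at the rate $\kappa_\beta(\partial_\zeta P_t)^2/(\beta NP_t)$, where $P_t$ is the probability of being above the wall at time $t$. The resulting first-passage probability has vanishing relative error, uniformly over time horizons bounded away from zero. The constant $\kappa_\beta$ depends only on the Dyson index and obeys $3\beta/(3\beta+2)\le\kappa_\beta<1$.

**I. Introduction** Random matrices are a standard model for the stability of systems with many degrees of freedom. Stability means that every eigenvalue lies above a threshold, and for Gaussian ensembles this is very rare. Dean and Majumdar [1] computed its probability to leading exponential order in the Coulomb gas picture, which rests on the large deviation principle of [2]. The corrections are now known as well [3,4].

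Dyson Brownian motion (DBM) [5] adds time to this picture. Motivated by the exit from inflation in a random landscape, Pedro and Westphal [6] estimated the probability that DBM lies above a wall at a prescribed time, representing the initial matrix by a single linear potential. But a trajectory can reach a stable configuration at any time. We therefore ask: *when does the spectrum first clear the wall, and do the fixed-time transition probabilities determine the answer?* We show that, when the transition is macroscopically rare at all times, they do so up to one universal constant. The precise statement is the theorem of Sec. VI.

The opposite problem, in which all eigenvalues must *stay* on one side of a barrier, is solvable for $\beta=2$ by free fermions [7]. The closest work we know on the entrance problem is by Basu and Bhattacharjee [8]. They found the leading growth of the running minimum of the Airy process, which amounts to the logarithm of a waiting time in the soft-edge limit. Sharp asymptotics are known for Gaussian processes of fixed dimension entering a distant half-line or orthant [9,10]. In our problem the dimension diverges, and an unbounded number of eigenvalues contributes to the prefactor.

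The counting of visits in Sec. IV is Pickands' double-sum method [9]. The limiting gas in Sec. III is the known hard-edge process [11]. We need it for a conditioned ensemble with an external source, so we derive what we use. That derivation borrows high-moment loop equations from Bourgade, Mody and Pain [12], and the idea of identifying a limit through its loop equations from Bourgade and Huang [13].

**II. Dyson Brownian motion and first passage** We work with self-adjoint $N\times N$ matrices over the reals, complex numbers or quaternions, so $\beta=1,2,4$. Tr denotes the real part of the trace, and $\|M\|_{\rm HS}^2=\mathrm{Tr}M^2$. Let $B(u)$ be the matrix Brownian motion generated by the Laplacian of this norm. Its law is invariant under conjugation, and its diagonal entries are independent with variance $2u$. DBM is the solution of

$$dM_t=-\tfrac12M_t\,dt+(\beta N)^{-1/2}dB(t)\tag{1}$$

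from a deterministic $M_0$. With $q=e^{-t/2}$, the density of $M_t$ is proportional to

$$\exp\Big\{-\frac\gamma2\mathrm{Tr}(M-qM_0)^2\Big\},\qquad \gamma=\frac{\beta N}{2(1-q^2)}.\tag{2}$$

This is the ensemble of [6] with $\sigma^2=2/N$. Equivalently, $M_t$ has the law of $qM_0+\sqrt{1-q^2}\,G$, where the static matrix $G$ has limiting spectrum $[-2,2]$.

Write $M\succ\xi$ if all eigenvalues of $M$ exceed $\xi$. The exact transition probability and the pressure on the wall are

$$P_t(\xi)=\mathbb P(M_t\succ\xi),\qquad p_t(\xi)=-\partial_\xi\ln P_t(\xi).\tag{3}$$

We omit the argument when $\xi=\zeta$, and $t=\infty$ means $q=0$. Our goal is to express the law of $\tau=\inf\{t:M_t\succ\zeta\}$ through

$$\Gamma_t=\frac{p_t^2P_t}{\beta N}=\frac{(\partial_\zeta P_t)^2}{\beta NP_t},\qquad \Lambda(T)=\int_0^T\Gamma_t\,dt.\tag{4}$$

Throughout we assume that, for constants $c_0,C_0>0$ independent of $N$,

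$$\|M_0\|\le C_0,\qquad|\zeta|\le C_0,\qquad \mathbb E\,\mathrm{Tr}(\zeta-M_t)_+\ge c_0N\quad\text{for all }t\ge0.\tag{A}$$

We always take $N$ large. The matrix $M_0$, the wall and all times may depend on $N$, so every $o(1)$ below is uniform.

The last condition in (A) is easy to check in two cases.

* *For $\zeta\ge0$ it suffices to check it at $t=0$*, at the price of decreasing $c_0$. Let $Q$ be the spectral projection of $M_0$ on $(-\infty,\zeta)$. The expectation is at least $\mathrm{Tr}\,Q(\zeta-qM_0)\ge qc_0N$. It is also at least $\sqrt{1-q^2}\,\mathbb E\,\mathrm{Tr}(-G)_+-qC_0N$, which covers small $q$.
* *It holds if $\zeta$ exceeds $\max(m,-2)$ by a fixed amount*, where $m=\mathrm{Tr}M_0/N$. By Jensen's inequality, averaging $M_0$ over conjugations can only lower the expectation, so we may take $M_0=m\mathbb 1$. The lower spectral edge is then $qm-2\sqrt{1-q^2}$. This is convex in $q$, hence at most $\max(m,-2)$.

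*Size of the pressure.* Substitute $M=X+\xi$ with $X\succ0$ in (2). Then $P_t(\xi)$ is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [14]. Also $e^{\gamma N\xi^2/2}P_t(\xi)$ is a Laplace transform, hence log-convex. Thus

$$0\le\partial_\xi p_t\le\gamma N.\tag{5}$$

For $|\xi-\zeta|\le c_0/2$, the function $\mathrm{Tr}(\xi-M)_+$ is $\sqrt N$-Lipschitz, has mean at least $c_0N/2$, and vanishes when $M\succ\xi$. Gaussian concentration gives $P_t(\xi)\le e^{-c_0^2\gamma N/8}$. On the other hand $P_t(-C_0-3)\ge1/2$, which forces $p_t(-C_0-4)\le\ln2$. Combining these facts with (5), for such $\xi$ and all $t>0$,

$$c\gamma N\le-\ln P_t(\xi)\le C\gamma N,\qquad c\gamma N\le p_t(\xi)\le C\gamma N.\tag{6}$$

Here $c,C>0$ depend only on $c_0,C_0$.

*Slow variation.* Until Sec. VI we fix $t_0>0$, take $t\in[t_0,\infty]$ and $|\xi-\zeta|\le c_0/4$, and let constants depend on $t_0$. Then $p_t\asymp N^2$. Gaussian concentration also gives

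$$\mathbb P(\|M_t\|_{\rm HS}>r\sqrt N)\le e^{-cr^2N^2}\qquad(r\ge C).\tag{7}$$

By (6) and (7), all moments of $\|M_t\|_{\rm HS}/\sqrt N$ stay bounded when we condition on $M_t\succ\xi$. The $q$-derivative of the logarithm of the normalised density (2) is $O(N^2+N\|M\|_{\rm HS}^2)$. Hence

$$|\partial_q\ln P|+|\partial_\xi\ln P|\le CN^2.\tag{8}$$

By (5), $p(\xi)=N^2\ln[P(\xi-N^{-2})/P(\xi)]+O(1)$. So *$P$, $p$ and $\Gamma$ change by a factor $1+o(1)$ when $q$ and the wall move by $o(N^{-2})$.*

**III. Coulomb gas representation at the wall** Condition on $M_t\succ\xi$ and rescale the eigenvalues as $x_i=p_t(\xi)(\lambda_i-\xi)$. Integrating out the eigenvectors gives a density proportional to

$$e^{-U(x)}\prod_{i<j}(x_j-x_i)^\beta,\qquad0<x_1<\dots<x_N,\tag{9}$$

with $U$ smooth and

$$\partial_iU=\frac\gamma p(\lambda_i-qa_i).\tag{10}$$

Here $a_i$ is the $i$-th diagonal entry of $M_0$ in the eigenbasis of $M_t$, averaged over eigenvectors given the eigenvalues. These are the forces that are all approximated by $m$ in [6]. We need only the exact relations $|a_i|\le C_0$ and $\sum a_i=Nm$.

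Writing $\|\cdot\|_r$ for the $L^r$ norm under (9), we claim that for every $r\geq1$

$$\big\|\,|\nabla U|\,\big\|_r+\Big\|\sum_i\partial_iU-1\Big\|_r\le C_rN^{-1/2}.\tag{11}$$

The first term is bounded using $\gamma/p\le C/N$ and the moments of $\|M_t\|_{\rm HS}$. For the second, translation and log-concavity give, for all real $h$,

$$\mathbb E\big[e^{-h\gamma\mathrm{Tr}(M_t-qM_0)}\,\big|\,M_t\succ\xi\big]=e^{\gamma Nh^2/2}\frac{P_t(\xi+h)}{P_t(\xi)}\le e^{\gamma Nh^2/2-hp}.$$

Thus $\sum\partial_iU-1$ is sub-Gaussian with variance parameter $\gamma N/p^2=O(N^{-2})$.

The rest of this section uses only (9) and (11). It therefore applies also to the purely linear potential $U=\sum x_i/N$.

*The loop equation.* Put $\theta=\beta/2$ and, for $z>0$,

$$s_k(z)=\sum_i(x_i+z)^{-k},\qquad W(z)=zs_2+\theta z(s_1^2-s_2),\qquad\psi_i=\frac{x_i}{x_i+z}.$$

Integrate by parts along the vector field $\psi$. There are no boundary terms, because $\psi_1$ vanishes at the wall and the density vanishes at collisions. For smooth $F$ with $F$ and $\psi\cdot\nabla F$ bounded, we obtain

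$$\mathbb E\big[(W-\psi\cdot\nabla U)F+\psi\cdot\nabla F\big]=0.\tag{12}$$

Now $W$ is a quadratic form in the $(x_i+z)^{-1}$ with positive coefficients. Therefore

$$W\ge zs_2,\qquad W\ge zs_1^2/2,\qquad|\psi\cdot\nabla W|\le W/z.$$

*The number of eigenvalues near the wall.* Let $1\le z\le\sqrt N$, let $r$ be even, and set $\omega=\|W-1\|_r$. Since $\sum(1-\psi_i)^2=z^2s_2\le zW$, Eq. (11) gives

$$\|\psi\cdot\nabla U-1\|_r\le C_r\sqrt{z(1+\omega)/N}.$$

Taking $F=(W-1)^{r-1}$ in (12) and applying Hölder's inequality, we find

$$\omega^2\le C_r\,\omega\sqrt{(1+\omega)/z}+r(1+\omega)/z.$$

Hence $\omega\le C_rz^{-1/2}$. Moreover $|\theta zs_1^2-W|\le zs_2\le s_1\le\sqrt{2W/z}$, so

$$\|\theta z\,s_1(z)^2-1\|_r\le C_rz^{-1/2}.\tag{13}$$

It also follows that $\psi\cdot\nabla U\to1$ in $L^1$ for each fixed $z>0$. For $z<1$, use that $1-\psi_i$ increases with $z$.

Let $n(y)$ count the $x_i\le y$. Termwise, $s_1(z)\le n(16z)/z+2s_1(16z)$. If both values of $s_1$ are within ten percent of those predicted by (13), then $n(16z)\ge\sqrt z/5$. By Markov's inequality, for every $r$,

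$$\mathbb P\big(n(y)<\sqrt y/20\big)\le C_r\,y^{-r},\qquad1\le y\le\sqrt N.\tag{14}$$

*The limiting gas.* We show that the sequence $(1/x_i)$, padded with zeros, converges in law in $\ell^1$ to a limit depending only on $\beta$.

Taking $F=1$ in (12) gives $\mathbb EW(z)\le\sqrt N\,\mathbb E|\nabla U|\le C$ for all $z>0$. Since $W(z)\ge1/(4z)$ when $x_1\le z$, we get $\mathbb P(x_1\le z)\le Cz$. Furthermore $n(z)\le2zs_1(z)$ and $\sum_{x_i>z}1/x_i\le2s_1(z)$. Together with (13), these bounds prove tightness in $\ell^1$. By (14), every $x_i$ is finite in any subsequential limit.

For such a limit define

$$D(z)=\prod_i(1+z/x_i),\qquad F=\prod_{b=1}^kD(z_b)^{-\theta},\qquad\Phi_k(z_1,\dots,z_k)=\mathbb EF.$$

We have $zs_1(z)\le\ln D(z)$ and $zs_2\le s_1$. So $F$ and its first two derivatives in the $z_b$ are bounded continuous functions of $(1/x_i)\in\ell^1$, locally uniformly for $z_b>0$. With $z=z_1$,

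$$\psi\cdot\nabla F=\theta F\sum_b\sum_i\frac{z_b}{(x_i+z_1)(x_i+z_b)},\qquad\partial_{z_b}F=-\theta s_1(z_b)F.$$

The limit of (12) is therefore

$$\mathcal L\Phi_k:=\frac{z_1}\theta\,\partial_{z_1}^2\Phi_k+\sum_{b\ge2}z_b\frac{(\partial_{z_1}-\partial_{z_b})\Phi_k}{z_1-z_b}=\Phi_k.\tag{15}$$

At $z_1=z_b$ the quotient means $\frac12(\partial_{z_1}-\partial_{z_b})^2\Phi_k$. Equations of this type go back to Muirhead and Kaneko [15].

The function $\Phi_k$ is bounded and continuous on $[0,\infty)^k$. It reduces to $\Phi_{k-1}$ on each face, and $\Phi_0=1$. Suppose two limits have the same $\Phi_{k-1}$, and let $\varphi$ be the difference of their $\Phi_k$. If $\varphi$ is positive somewhere, then for small $\eta>0$ the function $\varphi-\eta\sum z_b$ has a positive maximum at an interior point. There its gradient vanishes and its Hessian is nonpositive. Since $\mathcal L\sum z_b=0$, we get $\varphi=\mathcal L\varphi\le0$ at that point, a contradiction. The same argument applies to $-\varphi$.

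By induction all the $\Phi_k$ are unique. They are the joint moments of the bounded variables $D(z)^{-\theta}$, so they determine the law of $D$ and of its zeros. This proves the convergence.

Call the limit $\hat x$. For the linear potential, $x_1$ is exactly a unit exponential variable, independent of the gaps $x_i-x_1$. Hence *$\hat x_1$ is a unit exponential variable, independent of the gaps $\hat x_i-\hat x_1$.*

**IV. Evaluation of the visits** Let $x$ be a positive nondecreasing sequence with $\sum1/x_i<\infty$, and let $B$ now be an infinite matrix Brownian motion. Define $\ell_x(u)$ as the infimum, over finite upper-left corners, of the lowest eigenvalue of $\mathrm{diag}(x)+B(u)$. For a finite sequence we use only the available rows and set the remaining $1/x_i$ to zero.

*Continuity in the gas.* Put $Y=\mathrm{diag}\big((x_i+z)^{-1/2}\big)$ and $K(u)=YB(u)Y$. This is a continuous Hilbert–Schmidt martingale, and Doob's inequality gives

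$$\mathbb E\sup_{u\le L}\|K(u)\|_{\rm HS}^2\le CL\,s_1(z)^2.$$

For large $z$ we thus have $\sup_{u\le L}\|K(u)\|\le1/2$ with probability close to one. On that event

$$\ell_x(u)+z=\big\|Y(1+K(u))^{-1}Y\big\|^{-1}.\tag{16}$$

Indeed this holds for finite corners, and the corners of $Y$ and $K$ converge in norm. So $\ell_x$ is almost surely finite and continuous.

Suppose $1/x^{(n)}\to1/x$ in $\ell^1$. Then $Y^{(n)}\to Y$ in Hilbert–Schmidt norm, and Doob's inequality gives $\sup_{u\le L}\|K^{(n)}-K\|_{\rm HS}\to0$ in probability. By (16), $\ell_{x^{(n)}}\to\ell_x$ uniformly on $[0,L]$ in probability.

With $\hat x$ independent of $B$, define

$$S_L=\sup_{u\le L}\ell_{\hat x}(u)-\hat x_1,\qquad H(L)=\mathbb E\,e^{S_L}.\tag{17}$$

We have $0\le S_L\le\sup_{u\le L}B_{11}(u)$, so $H(L)$ is finite. Since $S_L$ depends on $\hat x$ only through its gaps, it is independent of $\hat x_1$.

*A short time interval.* Let $V[a,b]$ be the event that $M_t\succ\zeta$ for some $t\in[a,b]$. The natural time unit is

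$$\epsilon_t=\beta N/p_t^2\asymp N^{-3},\qquad\text{so that}\qquad\Gamma_t=P_t/\epsilon_t.$$

Set $x_i=p_t(\lambda_i(M_t)-\zeta)$, now without conditioning. Solving (1) from time $t$ in the eigenbasis of $M_t$ gives the exact equivalence

$$M_{t+r}\succ\zeta\iff\mathrm{diag}(x)+B(u)\succ\delta(u),\qquad u=\frac{e^r-1}{\epsilon_t}.\tag{18}$$

Here $B$ is a new Brownian motion, independent of the past. The threshold is $\delta(u)=p_t\zeta(e^{r/2}-1)$, and $|\delta(u)|\le Cu/N$.

Let $L_N\to L>0$ and $V=V[t,t+L_N\epsilon_t]$. Log-concavity gives $\mathbb P(x_1>-y)\le e^yP_t$. On $V$ we have $x_1+B_{11}(u)>-1$ for some $u\le2L$. Summing the Gaussian tail of $\sup B_{11}$ over unit intervals of $x_1$ gives, for all $R\ge0$,

$$\mathbb P(V,\ x_1\le-R)\le C_Le^{-c_LR^2}P_t.\tag{19}$$

For fixed $R$, the event $x_1>-R$ has probability $(e^R+o(1))P_t$, by (5). Conditioned on it, $x+R$ converges to $\hat x$, by Sec. III with the wall $\xi=\zeta-R/p_t$. By the continuity just proved, the conditional probability of $V$ tends to

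$$\mathbb P(\hat x_1-R+S_L>0)=e^{-R}\,\mathbb E\,e^{\min(S_L,R)}.$$

Letting $R\to\infty$ and using (19),

$$\mathbb P\big(V[t,t+L_N\epsilon_t]\big)=\big(H(L)+o(1)\big)P_t.\tag{20}$$

*Returns.* Divide time into cells by $t_{j+1}=t_j+\epsilon_{t_j}$, starting from any $t_1\ge t_0$, and let $A_j=V[t_j,t_{j+1}]$. We claim that

$$\mathbb P(A_j\cap A_{j+d})\le\begin{cases}Cd^{-2}P_{t_j},&1\le d\le N^2,\\ e^{-cN}(P_{t_j}+P_{t_{j+d}}),&d>N^2.\end{cases}\tag{21}$$

For $d\le N^2$, use (18) at $t=t_j$ and take $R=\ln d$. By (19), the contribution of $x_1\le-R$ is at most $Cd^{-2}P_{t_j}$. The event $x_1>-R$ has probability at most $dP_{t_j}$. Conditioned on it, (14) provides at least $d^{1/8}/20$ indices with $x_i\le2d^{1/4}$, except with probability $Cd^{-3}$.

The event $A_{j+d}$ requires (18) at some $u\in[cd,Cd]$, where $|\delta(u)|\le C\sqrt d$. Looking at diagonal entries, each of the indices just found must satisfy

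$$\sup_{cd\le u\le Cd}B_{ii}(u)>-C\sqrt d.$$

These events are independent. By Brownian scaling, each has a probability $\varrho<1$ that does not depend on $d$. So the contribution of $x_1>-R$ is at most $dP_{t_j}\big(Cd^{-3}+\varrho^{d^{1/8}/20}\big)$. This proves the first case.

For $d>N^2$, the Markov property gives $\mathbb P(A_j\cap A_{j+d})=\mathbb E\,f(M_{t_{j+1}})g(M_{t_{j+d}})$, where $f,g\in[0,1]$ are the conditional probabilities of the two events. After standardisation, these two Gaussian matrices have correlation $\rho\le1-c/N$. Nelson's inequality [16] states that $\mathbb Efg\le\|f\|_{1+\rho}\|g\|_{1+\rho}$ for such a pair. Hence

$$\mathbb P(A_j\cap A_{j+d})\le\big[\mathbb P(A_j)\mathbb P(A_{j+d})\big]^{1/2+c/N}.$$

By (20) and (6), $\mathbb P(A_j)\le CP_{t_j}\le e^{-cN^2}$. This proves the second case.

*A long time interval.* Let $a\ge t_0$ and $t_0\le b-a\le N^3$. Cover $[a,b]$ by $O(N^6)$ cells. By slow variation,

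$$\Sigma:=\sum_jP_{t_j}\sim\int_a^b\Gamma_t\,dt.$$

Group the cells into blocks of a fixed number $L\ge2$. The last, possibly incomplete, block contributes $O(LP_b)$. This is negligible, since by (8) the last $N$ cells already give $\Sigma\ge cNP_b$.

By (20), the probabilities of a visit in each block sum to $(H(L)/L+o(1))\Sigma$. By (21), the probabilities of visits in two distinct blocks sum to at most

$$\Big(\frac CL\sum_{d\ge1}\frac{\min(d,L)}{d^2}+o(1)\Big)\Sigma\le\Big(\frac{C\ln L}L+o(1)\Big)\Sigma.$$

Bonferroni's inequalities place every limit point of $\mathbb P(V[a,b])/\Sigma$ within $C\ln L/L$ of $H(L)/L$, for every $L$. Therefore the limit

$$\kappa_\beta=\lim_{L\to\infty}\frac1L\,\mathbb E\exp\Big\{\sup_{u\le L}\ell_{\hat x}(u)-\hat x_1\Big\}\tag{22}$$

exists (along real $L$ too, as $H$ is monotone), and

$$\mathbb P(V[a,b])=\big(\kappa_\beta+o(1)\big)\int_a^b\Gamma_t\,dt.\tag{23}$$

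**V. The universal constant** By (22), $\kappa_\beta$ depends only on $\beta$. To bound it we use stationary DBM with $\zeta=0$. The proof of (20) applies to this process with $q=0$.

For $\alpha>0$, the Dirichlet principle for a reversible diffusion [17] states that

$$\alpha\,\mathbb E\,e^{-\alpha\tau/\epsilon_\infty}=\min_f\mathbb E\big[|\nabla f|^2+\alpha f^2\big].\tag{24}$$

The minimum is over Sobolev functions of the rescaled matrix $p_\infty G$ that equal one on the positive cone. The minimiser is invariant under conjugation, so we may take $f=f(x)$ with $f=1$ for $x_1>0$.

Divide (24) by $P_\infty$. By (20), and the union bound $\mathbb P(\tau\le L\epsilon_\infty)\le C(L+1)P_\infty$, the result converges to

$$\mathcal C_\alpha=\alpha^2\int_0^\infty e^{-\alpha L}H(L)\,dL.$$

By (22), $\mathcal C_\alpha\to\kappa_\beta$ as $\alpha\to0$.

*Upper bound.* On each set $x_1>-R$, the measure $\mathbb P/P_\infty$ converges to $e^{-x_1}dx_1$ times the law of the gaps of $\hat x$. Choose a smooth $\chi$ with compact support in $(-\infty,0)$ and integral one. For $x_1<0$ take

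$$f=e^{x_1}-\eta\,\chi(x_1)\,e^{-(x_2-x_1)}.$$

For large $R$ the region $x_1\le-R$ contributes $O(e^{-R})$, because $\mathbb P(x_1>-y)\le e^yP_\infty$. Using $\int\chi'=0$, we obtain

$$\mathcal C_\alpha\le1-2\eta\,\mathbb E\,e^{-(\hat x_2-\hat x_1)}+O(\eta^2)+O(\alpha).$$

A small $\eta>0$ gives $\kappa_\beta<1$.

*Lower bound.* Fix $\eta,R>0$. In a configuration with $0<x_1<\eta$, lower the first particle by $u\in[0,R]$. This multiplies the stationary density by $(1+o(1))/F(u)$, where

$$F(u)=\prod_{j\ge2}(1+u/y_j)^{-\beta}\le1,\qquad y_j=x_j-x_1.$$

Let $h(u)$ be the minimiser of (24) along this line, so $h(0)=1$. Put

$$I=\int_0^R\frac{h'^2+\alpha h^2}F\,du,\qquad J_R=\int_0^RF\,du.$$

At some point of $[0,R]$ we have $h^2\le I/(\alpha R)$. By Cauchy–Schwarz, $h$ varies by at most $\sqrt{IJ_R}$. Hence $I\ge\big(J_R^{1/2}+(\alpha R)^{-1/2}\big)^{-2}$.

For fixed $x_2,\dots,x_N$, the starting point $x_1$ ranges over an interval of length at most $\eta$. Averaging over it shows that the minimum in (24) is at least $(1-o(1))\,\eta^{-1}\,\mathbb E[I;\,0<x_1<\eta]$. Also $J_R$ is a bounded continuous function of the gas. Section III and Jensen's inequality therefore give

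$$\mathcal C_\alpha\ge\frac{1-e^{-\eta}}\eta\Big((\mathbb EJ_R)^{1/2}+(\alpha R)^{-1/2}\Big)^{-2},\tag{25}$$

where the expectation refers to $\hat x$.

We may compute this expectation as a limit for the linear potential. Its $N-1$ gaps have the density (9) with $U=\sum(y_j/N-\beta\ln y_j)$. Forming $s_k$ and $W$ from the gaps, Eq. (12) reads

$$\mathbb E\,F(u)\Big[W(z)+\beta s_1(z)+\sum_j\frac{\beta u}{(y_j+z)(y_j+u)}-\frac{N-1-zs_1(z)}N\Big]=0.\tag{26}$$

Write $\langle g\rangle=\mathbb E\int_0^\infty gF\,du$, with $s_k=s_k(u)$, and set

$$J=\langle1\rangle,\qquad J'=\langle us_1^2\rangle,\qquad J''=\langle us_2\rangle.$$

For $N\geq3$ we have $J\le\mathbb E\max_jy_j<\infty$. Since $\partial_uF=-\beta s_1F$, integration by parts in $u$ gives

$$\beta\langle s_1\rangle=1,\qquad\beta\langle us_1\rangle=J,\qquad\beta^2J'+\beta J''=1.$$

Setting $z=u$ in (26) and integrating over $u$,

$$\theta J'+(1+\theta)J''+1=J\,\big(1+O(1/N)\big).$$

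In particular $J$ is bounded. Differentiating (26) in $z$ before setting $z=u$ gives instead

$$\mathbb E\Big[\Big(\theta s_1^2+(1-3\theta)s_2+\frac{s_1-us_2}N\Big)F+u\,\partial_u(s_2F)\Big]=0.$$

Multiply by $u$, integrate, and use $0\le s_1-us_2\le s_1$. The result is

$$\theta J'=(1+3\theta)J''+O(1/N).$$

These linear relations give $J''\to1/[3\beta(1+\beta)]$ and $J\to1+2/(3\beta)$. So $\mathbb EJ_R\le1+2/(3\beta)$ in (25). Letting $R\to\infty$ and then $\eta,\alpha\to0$, we conclude that

$$\frac{3\beta}{3\beta+2}\le\kappa_\beta<1.\tag{27}$$

**VI. Time-dependent first-passage probability: the rate** It remains to extend (23) to the initial instant and to very long times. Note that $\{\tau\le T\}$ and $V[0,T]$ differ by a null set. Fix $T_0>0$.

*Horizons $T_0\le T\le N^3$.* Let $Q$ again be the spectral projection of $M_0$ on $(-\infty,\zeta)$. If $t_0$ is small, then by (A) a visit at a time $t\le t_0$ forces

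$$\mathrm{Tr}\,Q(e^{t/2}M_t-M_0)\ge c_0N/2.$$

The left side is a time-changed real Brownian motion with variance at most $4t_0$. Thus $\mathbb P(\tau\le t_0)\le e^{-cN^2/t_0}$, with $c$ independent of $t_0$. By (6), $\Lambda(t_0)$ obeys a bound of the same form, while $\Lambda(T_0)\ge e^{-C(T_0)N^2}$.

For a sufficiently small fixed $t_0$, both early contributions are therefore $o(\Lambda(T))$. Equations (23) and (27) give $\mathbb P(\tau\le T)\sim\kappa_\beta\Lambda(T)$. In this range $\Lambda(T)\to0$.

*Horizons $T>N^3$.* By slow variation, $\Gamma_t\sim\Gamma_\infty$ for $t\ge N$, even if the wall is moved by $\pm N^{-3}$. We may therefore round $T$ to a multiple of $N^2$, which changes $\Lambda(T)$ by a factor $1+o(1)$.

For $1\le j<T/N^2$, let $M^{(j)}$ solve (1) with the same noise, restarted from $M_0$ at time $jN^2$. Then

$$M_t-M_t^{(j)}=e^{-(t-jN^2)/2}(M_{jN^2}-M_0).$$

For $t\ge jN^2+N$ this has norm below $N^{-3}$, unless $\|M_{jN^2}\|_{\rm HS}>N$. By (7), that exception has probability at most $e^{-cN^3}=o(\Gamma_\infty)$. By (23), a visit of $M_t$ during $[jN^2,jN^2+N]$ has probability $O(N\Gamma_\infty)$. Summed over $j$, these two exceptional events have probability $o(\Lambda(T))$.

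Let $E_j^\pm$ be the event that $M_t^{(j)}\succ\zeta\pm N^{-3}$ for some $t\in[jN^2+N,(j+1)N^2]$, and let $E_0^\pm=V[0,N^2]$. Outside the exceptional events,

$$\bigcup_jE_j^+\subset V[0,T]\subset\bigcup_jE_j^-.$$

For each sign the events are independent and their probabilities are uniformly small. By (23) and the previous step, these probabilities sum to $(\kappa_\beta+o(1))\Lambda(T)$. Hence

$$\mathbb P(\tau\le T)=1-e^{-(\kappa_\beta+o(1))\Lambda(T)}+o(\Lambda(T)).$$

This settles the case of bounded $\Lambda(T)$. If $\Lambda(T)\to\infty$, compare with earlier horizons at which $\Lambda$ equals an arbitrarily large constant. This gives $\mathbb P(\tau\le T)\to1$. We have proved the following.

> **Theorem.** Let $\beta\in\{1,2,4\}$, assume (A), and fix $T_0>0$. As $N\to\infty$, uniformly in $T\ge T_0$,
> $$\mathbb P(\tau\le T)=(1+o(1))\left[1-\exp\left\{-\frac{\kappa_\beta}{\beta N}\int_0^T\frac{(\partial_\zeta P_t(\zeta))^2}{P_t(\zeta)}\,dt\right\}\right].\tag{28}$$
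> The constant $\kappa_\beta$ is given by (22), depends only on $\beta$, and satisfies $3\beta/(3\beta+2)\le\kappa_\beta<1$.

Two cases can be made explicit with the static rate function $\Psi(\xi)=-\lim(\beta N^2)^{-1}\ln P_\infty(\xi)$ of [1,2]. It is smooth for $\xi>-2$, and $\Psi'(0)=2/(3\sqrt3)$ in our normalisation. By convexity, $p_\infty(\xi)\sim\beta N^2\Psi'(\xi)$ for fixed $\xi>-2$.

*The typical waiting time forgets the initial matrix.* We have $\Lambda(N)\to0$ and $\Gamma_t\sim\Gamma_\infty$ for $t\geq N$. So under (A), for fixed $\zeta$, the variable

$$\kappa_\beta\,\beta N^3\,\Psi'(\zeta)^2P_\infty(\zeta)\;\tau$$

converges in law to a unit exponential. For $\beta=2$ it is known [3,4] that $P_\infty(0)\sim c_*N^{-1/12}3^{-N^2/2}$, where $c_*=3^{1/8}2^{-1/6}e^{\zeta_R'(-1)}$ and $\zeta_R$ is the Riemann zeta function. Now start complex DBM from any bounded $M_0$ whose negative eigenvalues sum to at most $-c_0N$. The time at which it first becomes positive definite is asymptotically exponential, with rate

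$$\tfrac8{27}\,\kappa_2\,c_*\,N^{35/12}\,3^{-N^2/2},\qquad\tfrac34\le\kappa_2<1.\tag{29}$$

*The probability of an earlier transition can remember it.* Let $M_0=m\mathbb 1$ with fixed $0<m<\zeta$. In this case the linear potential of [6] is exact. Put $q=\tanh y$, $\tanh y_*=m/\zeta$ and $w=\sqrt{\zeta^2-m^2}$. Then

$$P_t(\zeta)=P_\infty\big(w\cosh(y-y_*)\big),\qquad\Gamma_t\,|dt|=2\coth y\;\Gamma_\infty\big(w\cosh(y-y_*)\big)\,|dy|,$$

where the argument of $\Gamma_\infty$ is the position of the wall. By (5), $P_\infty(w+h)\le P_\infty(w)e^{-hp_\infty(w)}$, with asymptotic equality for $h=O(N^{-2})$. Laplace's method applied to (28) gives

$$\mathbb P(\tau\le T)\sim\frac{2\kappa_\beta\zeta}m\sqrt{\frac{2\pi\beta\,\Psi'(w)^3}w}\;N^2P_\infty(w).\tag{30}$$

This holds uniformly for $2\ln(\zeta/m)+1\le T\le e^{cN^2}$, with $c>0$ small, because the late-time integrand is exponentially smaller than its peak. So although $P_t$ relaxes to its static value, the first-passage probability stays on a plateau set by $M_0$ for an exponentially long time.

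**VII. Discussion** Under (A), Eq. (28) converts fixed-time transition probabilities into the law of the first transition. The initial matrix enters only through $P_t$ and the pressure. Once lengths are measured in units of the inverse pressure, the gas next to the wall is the same as for a single linear potential. In this local sense the linear potential proposed in [6] is universal.

The inequality $\kappa_\beta<1$ has a simple meaning. If the lowest eigenvalue were treated as a one-dimensional diffusion in its own free energy, Kramers' formula would give the rate $\Gamma_t$, that is, $\kappa_\beta=1$. This overestimates the rate at leading order. The reason is that the neighbouring eigenvalues move on the same time scale $N^{-3}$ and cannot be averaged out.

We have not found a closed form for $\kappa_\beta$. Our proof also does not cover walls that approach the edge of the typical spectrum, which is the regime of [8].

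Finally, consider random landscapes whose Hessian performs DBM along a trajectory [6,18]. If the initial Hessian is bounded and has a macroscopic negative part, Eq. (28) with $\zeta=0$ gives the probability of meeting a positive-definite Hessian anywhere along a path of given length. Meeting one is necessary for the path to end in a nondegenerate minimum.
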